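# Source Conditions That Hold for Every Marginal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for regularized least-squares algorithms rest on a source condition $f_P^*\in[H]^\beta_\nu$, which involves the unknown marginal distribution $\nu$. We ask which functions satisfy it for every $\nu$. For bounded kernels and $0<\beta<1$ we describe this class isometrically. For the Sobolev RKHS of order $r>d/2$ on a bounded smooth domain and $\beta=s/r$, the class contains the Bessel potential space $H^s_q$ if and only if $q>2r/s$, and it is contained in $H^s_q$ if and only if $q\le 2r/s$. If only marginals with an $L_a$-density, $a>1$, are admitted, the class equals $H^s_q$ for an explicit $q$. Assuming the eigenvalue bound $\mu_i\le Ci^{-1/p}$ uniformly in $\nu$, we then show that regularized least squares, padded with zero labels, learns the functions that satisfy the source condition for every $\nu$ at the rate $n^{-(\beta-\gamma)/(\beta+p)}$ in the squared $[H]^\gamma_\nu$-norm. This holds for all $0\le\gamma<\beta$ and needs no embedding property. For Sobolev RKHSs the rate is minimax optimal.

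## 1. Introduction

Let $D=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $X\times\mathbb R$, and let $H$ be a reproducing kernel Hilbert space (RKHS) on $X$. The least-squares support vector machine (LS-SVM) estimates the conditional mean $f_P^*$ by

$$f_{D,\lambda}=\operatorname*{argmin}_{h\in H}\Big\{\lambda\|h\|_H^2+\frac1n\sum_{i=1}^n(y_i-h(x_i))^2\Big\}.$$

Fischer and Steinwart [7, 8] bound its error in the power spaces $[H]^\gamma_\nu$, which lie between $L_2(\nu)$ and $H$, where $\nu=P_X$. Their analysis uses three conditions:

(i) *eigenvalue decay*: the eigenvalues of the integral operator satisfy $\mu_i\le Ci^{-1/p}$;

(ii) *source condition*: $f_P^*\in[H]^\beta_\nu$;

(iii) *embedding property*: $[H]^\alpha_\nu\hookrightarrow L_\infty(\nu)$.

Condition (ii) is usually read as smoothness of $f_P^*$. This reading is justified if $H$ is a Sobolev space of order $r$ and the density of $\nu$ is bounded from above and below, since then $[H]^{s/r}_\nu=H^s_2$ for $0<s<r$. In general, however, (ii) is a property of the pair $(f_P^*,\nu)$. We therefore ask:

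*Which functions satisfy the source condition whatever the marginal distribution is, and how fast can they be learned?*

We call the set of these functions the *universal power space*. It is also the natural class from the viewpoint of stability: a source condition of order $\beta<1$ that survives all small contaminations of one marginal holds for every marginal.

For general kernels we show that $f$ belongs to this space exactly if a single curve in $H$ approaches $f$ fast enough at every point of $X$. For Sobolev RKHSs, dropping the density bounds costs no derivatives, but it raises the required integrability from $2$ to $2r/s$. The endpoint is exceptional: $f\in H^s_{2r/s}$ is necessary but not sufficient.

To learn these functions we add artificial observations with label zero. The resulting rates do not depend on (iii). Table 1 compares them with earlier ones. Note that we impose (i) and (ii) for all marginals, whereas the other papers impose them only for $P_X$.

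| publication | (i) and (ii) for | (iii) | algorithm | exponent in $[H]^\gamma_\nu$ |
|---|---|---|---|---|
| Theorem 3.3 | all $\nu$ | not used | padded LS-SVM | $\frac{\beta-\gamma}{\beta+p}$ |
| Fischer and Steinwart [7] | $P_X$ | used | LS-SVM | $\frac{\beta-\gamma}{\max\{\alpha,\beta\}+p}$ |
| Fischer and Steinwart [8] | $P_X$ | used | LS-SVM | $\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}}$ |
| Lin et al. [12] | $P_X$ | not used | spectral methods | $\frac{\beta-\gamma}{\max\{1,\beta+p\}}$ |
| Jun et al. [11] | $P_X$ | not used | clipped, randomized LS-SVM | $\frac{\beta}{\beta+p}$, only $\gamma=0$ |

*Table 1: Exponents of the squared error for bounded labels and $0\le\gamma<\beta<1$, ignoring logarithms. In [11], condition (i) has the form $\sum_i\mu_i^p<\infty$.*

Several other works are close to ours. The link between source conditions and interpolation for a fixed $\nu$ is due to Smale and Zhou [16] and Steinwart and Scovel [18]. Zhang et al. [24] remove the boundedness of $f_P^*$ from [8] when $\beta+p>\alpha$. Hou and Li [10] obtain Sobolev norm rates for Hölder targets under two-sided density bounds. Sufficient conditions that cover many marginals at once appear in Eberts and Steinwart [5], who combine $L_a$-densities with Besov smoothness for Gaussian kernels, and in Page and Grünewälder [14], who interpolate between $L_\infty$ and $H$. We know of no earlier necessary and sufficient condition.

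Section 2 fixes the notation and Section 3 states the results for general kernels. Section 4 treats Besov RKHSs. All proofs are in Section 5.

## 2. Preliminaries

**Setting.** Throughout, $X$ is a measurable space and $H$ is a separable RKHS on $X$ with a bounded measurable kernel $k$. We write $k_x:=k(x,\cdot)$ and $\|f\|_\infty:=\sup_{x\in X}|f(x)|$. For a finite measure $\nu$ we set $C_\nu:=\int k_x\otimes k_x\,\mathrm d\nu(x)$ and $\|f\|_\nu:=\|f\|_{L_2(\nu)}$. The set of all probability measures on $X$ is $\mathfrak N$. A measure $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed, is called *empirical*.

**Power Spaces.** For $\nu\in\mathfrak N$ let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of the integral operator of $k$ on $L_2(\nu)$, with orthonormal eigenfunctions $e_i$. They are also the positive eigenvalues of $C_\nu$. For $\beta>0$ the power space $[H]^\beta_\nu$ of [18] consists of all $f=\sum_i f_ie_i$ with

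$$\|f\|_{\beta,\nu}^2:=\sum_i\mu_i^{-\beta}f_i^2<\infty .$$

For all other measurable $f$ we put $\|f\|_{\beta,\nu}:=\infty$. We also put $\|f\|_{0,\nu}:=\|f\|_\nu$.

**Approximation Error.** For a finite measure $\nu$ and $u>0$ let

$$A_\nu(f,u):=\inf_{h\in H}\big\{\|f-h\|_\nu^2+u\|h\|_H^2\big\}.$$

This is non-decreasing in $u$, and its square root is a seminorm in $f\in L_2(\nu)$. Moreover, for $c\geq1$,

$$\nu\le c\nu'\quad\Longrightarrow\quad A_\nu\le cA_{\nu'}.\tag{1}$$

If $\nu\in\mathfrak N$ and $f=f_\perp+\sum_if_ie_i$ with $f_\perp$ orthogonal to all $e_i$, then $A_\nu(f,u)=\|f_\perp\|_\nu^2+\sum_i\frac{u}{\mu_i+u}f_i^2$. For $0<\beta<1$ and $\mathrm d\omega_\beta(u):=\frac{\sin\pi\beta}{\pi}u^{-\beta-1}\mathrm du$ this gives

$$\|f\|_{\beta,\nu}^2=\int_0^\infty A_\nu(f,u)\,\mathrm d\omega_\beta(u),\qquad A_\nu(f,u)\le u^\beta\|f\|^2_{\beta,\nu}.\tag{2}$$

**Padded LS-SVM.** For a finite measure $\zeta$ on $X$ we define

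$$f_{D,\lambda,\zeta}:=\operatorname*{argmin}_{h\in H}\Big\{\lambda\|h\|_H^2+\|h\|_\zeta^2+\frac1n\sum_{i=1}^n(y_i-h(x_i))^2\Big\}.$$

If $\zeta=\frac1n\sum_{j=1}^m\delta_{z_j}$, this is the LS-SVM with parameter $n\lambda/(n+m)$, trained on $D$ together with $(z_1,0),\dots,(z_m,0)$.

## 3. Assumptions and Results

**Universal Power Spaces.** Let $[H]^\beta_{\mathrm{un}}$ be the set of all measurable $f:X\to\mathbb R$ with

$$\|f\|_{\beta,\mathrm{un}}:=\sup_{\nu\in\mathfrak N}\|f\|_{\beta,\nu}<\infty.$$

Given $x_1,\dots,x_n\in X$, we write $\mathbf K=(k(x_i,x_j))_{i,j}$ and $\mathbf f=(f(x_i))_i$. The power $\mathbf K^{-\beta}$ is taken on the range of $\mathbf K$, and $\mathbf f^\top\mathbf K^{-\beta}\mathbf f:=\infty$ if $\mathbf f$ is not in this range.

**3.1 Theorem (Universal Source Condition)**
*Let $0<\beta<1$. For measurable $f:X\to\mathbb R$ the following are equivalent:*

*(i) $f\in[H]^\beta_\nu$ for every $\nu\in\mathfrak N$.*

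*(ii) There are $\nu_0\in\mathfrak N$ and $0<\varepsilon\le1$ with $f\in[H]^\beta_{(1-\varepsilon)\nu_0+\varepsilon\nu}$ for every $\nu\in\mathfrak N$.*

*(iii) $f\in[H]^\beta_{\mathrm{un}}$.*

*Moreover, with the minimum taken over all measurable curves $u\mapsto h_u\in H$,*

$$\|f\|^2_{\beta,\mathrm{un}}=\sup_{n,\,x_1,\dots,x_n}n^{\beta-1}\,\mathbf f^\top\mathbf K^{-\beta}\mathbf f=\min_{(h_u)}\,\sup_{x\in X}\int_0^\infty\!\Big((f(x)-h_u(x))^2+u\|h_u\|_H^2\Big)\mathrm d\omega_\beta(u).\tag{3}$$

The middle expression is a fractional version of the classical Gram matrix test for membership in $H$. The case $n=1$ shows that all $f\in[H]^\beta_{\mathrm{un}}$ are bounded. The last expression says that one regularization path serves all marginals.

**Assumptions.** For a measurable $f$, a constant $\sigma\ge0$ and a set $\mathfrak M\subseteq\mathfrak N$, let $\mathfrak P_{f,\sigma}(\mathfrak M)$ be the set of all $P$ with $P_X\in\mathfrak M$, conditional mean $f$, and conditional variance at most $\sigma^2$. Our only further assumption concerns the kernel.

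**3.2 Assumption (Uniform Eigenvalue Decay)**
There are $C>0$ and $0<p<1$ such that $\mu_i\le Ci^{-1/p}$ for all $i$ and all $\nu\in\mathfrak N$.

Besov RKHSs satisfy this assumption. For its relation to Kolmogorov widths see Takhanov [19].

**Upper Rates.** The next theorem gives learning rates and identifies the bounded functions for which they hold.

**3.3 Theorem (Distribution-Free $[H]^\gamma_\nu$-Learning Rates)**
*Let Assumption 3.2 hold, and let $0<\beta<1$, $\sigma\ge0$ and $\lambda_n:=n^{-1/(\beta+p)}$. There are data-independent paddings $\zeta_n=\frac1n\sum_{j=1}^{m_n}\delta_{z_{n,j}}$ with $m_n\le c(n\lambda_n)^{-p/(1-p)}$ such that, for every bounded measurable $f$, the following are equivalent:*

*(i) There is an $L$ with $\inf_{h\in H}\{\|f-h\|_\infty^2+u\|h\|_H^2\}\le Lu^\beta$ for all $u>0$.*

*(ii) For each $0\le\gamma<\beta$ there is a $K$ such that, for all $n\ge1$,*

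$$\sup_{P\in\mathfrak P_{f,\sigma}(\mathfrak N)}\mathbb E\,\|f_{D,\lambda_n,\zeta_n}-f\|^2_{\gamma,P_X}\le K\,n^{-\frac{\beta-\gamma}{\beta+p}}.$$

*(iii) The bound in (ii) holds for $\gamma=0$.*

*One can take $K=c(L+\|f\|_\infty^2+\sigma^2)$, where $c$ depends only on $\beta,\gamma,p,C$. Every $f\in[H]^\beta_{\mathrm{un}}$ satisfies (i) with $L=\|f\|^2_{\beta,\mathrm{un}}$. Conversely, (i) implies $f\in[H]^{\beta'}_{\mathrm{un}}$ for all $0<\beta'<\beta$.*

**Discussion.** If $\beta+p>1$, then $m_n=0$ for large $n$, so the estimator is the ordinary LS-SVM. If $\beta+p<1$, then $m_n=o(n^{p/(\beta+p)})$. In this range the exponent available from [8, 12] without an embedding property is only $\beta-\gamma$.

The padding cannot simply be omitted, as an example in the spirit of Shamir [15] shows. Take $k(x,x')=xx'$ on $[0,1]$, which satisfies Assumption 3.2 for every $p$. Let $f=0$, let the noise be standard Gaussian, and let $\nu=(1-\frac1n)\delta_{\sqrt{\lambda_n}}+\frac1n\delta_1$ with $n\ge2$. With probability at least $1/4$ all inputs equal $\sqrt{\lambda_n}$. The LS-SVM then has slope $\bar y/(2\sqrt{\lambda_n})$, where $\bar y$ is the mean label. Its expected squared $L_2(\nu)$-error is therefore at least $1/(16n^2\lambda_n)$, which diverges if $\beta+p<1/2$.

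We prove minimax optimality for Besov RKHSs and do not claim it for every kernel.

## 4. Example: Besov RKHSs

Let $X\subseteq\mathbb R^d$ be a bounded domain with $C^\infty$-boundary, equipped with its Borel $\sigma$-algebra, and let $\mu$ be the uniform distribution on $X$.

**Introduction.** For $1<q<\infty$ we write $H^s_q(X)$ for the restriction of the Bessel potential space $H^s_q(\mathbb R^d)$ to $X$. For integer $s$ this is the usual Sobolev space. If $sq>d$, we always use continuous representatives. For $r>d/2$ the Besov RKHS $H=H_r(X)$ of [7] is $H^r_2(X)$, and we allow any equivalent Hilbert norm. We fix $0<s<r$ and put $\beta:=s/r$ and $p:=d/(2r)$.

**4.1 Assumption (Probability Measures on $X$)**
Fix $G\ge2$. For $1<a\le\infty$ let $\mathfrak N_a$ be the set of all $\nu\in\mathfrak N$ with $\nu\ll\mu$ and $\|\mathrm d\nu/\mathrm d\mu\|_{L_a(\mu)}\le G$. Let $\mathfrak N_1:=\mathfrak N$, singular measures included.

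No lower bound on the density is imposed. We define $q_a$ by

$$\frac1{q_a}=\frac12-\frac{1-\beta}{2a},\qquad\text{so that}\qquad q_\infty=2,\quad q_1=\frac{2r}s.$$

**Power Spaces.** The following theorem is our main result.

**4.2 Theorem (Universal Source Condition for Besov RKHSs)**

*(i) Let $1<a\le\infty$. A measurable $f$ lies in $[H]^\beta_\nu$ for every $\nu\in\mathfrak N_a$ if and only if $f$ coincides $\mu$-almost everywhere with an element of $H^s_{q_a}(X)$. In this case*

$$\sup_{\nu\in\mathfrak N_a}\|f\|_{\beta,\nu}\asymp\|f\|_{H^s_{q_a}(X)}.$$

*(ii) All functions in $[H]^\beta_{\mathrm{un}}$ are continuous, and for $1<q<\infty$,*

$$H^s_q(X)\subseteq[H]^\beta_{\mathrm{un}}\iff q>\frac{2r}s,\qquad\qquad[H]^\beta_{\mathrm{un}}\subseteq H^s_q(X)\iff q\le\frac{2r}s.$$

*These inclusions are continuous whenever they hold.*

The sufficiency in (i) can also be obtained from Hölder's inequality and complex interpolation. The substance of the theorem is the necessity and the endpoint. The exponent $2r/s$ is that of the Gagliardo–Nirenberg inequality between $L_\infty$ and $H^r_2$, yet (i) does not extend to $a=1$. For other anomalies of Sobolev interpolation at the endpoints see Curcă [3]. We leave open whether (3) can be expressed through differences or wavelet coefficients of $f$.

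**Upper Rates.** Here a multiple of $\mu$ can serve as padding. We set

$$\lambda_n:=n^{-\frac{2r}{2s+d}},\qquad\zeta_n:=n^{-\frac{2s}{2s+d}}\mu.\tag{4}$$

This resembles shrinking the length scale of the kernel, as in [22].

**4.3 Theorem (Sobolev Norm Learning Rates)**
*Let $1\le a\le\infty$ and $0\le t<s$. There is a constant $c$ such that, for all $f\in H^s_{q_a}(X)$, $\sigma\geq0$, $P\in\mathfrak P_{f,\sigma}(\mathfrak N_a)$ and $n\ge1$, the choice (4) gives*

$$\mathbb E\,\|f_{D,\lambda_n,\zeta_n}-f\|^2_{t/r,P_X}\le c\big(\|f\|^2_{H^s_{q_a}(X)}+\sigma^2\big)\,n^{-\frac{2s-2t}{2s+d}}.$$

*If $P_X\ge\varepsilon\mu$ on an open ball $U\subseteq X$ for some $\varepsilon>0$, the same bound holds in the norm of $H^t_2(U)$, with $c$ depending also on $\varepsilon$ and $U$.*

For $a=1$ the rates thus hold on all of $H^s_{2r/s}(X)$, although the source condition may fail there.

**Lower Rates.** Neither the rate nor, for the parameters (4), the exponent $q_a$ can be improved. Part (i) below is classical and is included for completeness.

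**4.4 Theorem (Optimality)**

*(i) Let $1<q<\infty$, $0\le t<s$ and $\sigma>0$. For $P_X=\mu$ and Gaussian noise of variance $\sigma^2$, the minimax expected squared $\|\cdot\|_{t/r,\mu}$-error over the unit ball of $H^s_q(X)$ is at least $c\,n^{-(2s-2t)/(2s+d)}$ for some $c>0$ and all large $n$.*

*(ii) Let $1\le a\le\infty$ and $1<q<q_a$. Then, for the choice (4),*

$$\sup_{n\ge1}\ \sup_{f\in H,\ \|f\|_{H^s_q(X)}\le1}\ \sup_{P\in\mathfrak P_{f,0}(\mathfrak N_a)}n^{\frac{2s}{2s+d}}\,\mathbb E\,\|f_{D,\lambda_n,\zeta_n}-f\|^2_{P_X}=\infty.$$

*The same holds for the ordinary LS-SVM $f_{D,\lambda_n}$.*

## 5. Proofs

The letter $c$ denotes positive constants that may change from line to line. They never depend on $f$, $\nu$ or $n$.

### Universal Power Spaces

The first lemma uses a standard minimax argument, see Fan [6].

**5.1 Lemma (Duality)**
*Let $\omega$ be $\omega_\beta$ or a Dirac measure on $(0,\infty)$, and let $f$ be measurable. For a measurable curve $h=(h_u)$ in $H$ put*

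$$\Phi_x(h):=\int\big((f(x)-h_u(x))^2+u\|h_u\|_H^2\big)\,\mathrm d\omega(u).$$

*Then the supremum of $\int A_\nu(f,u)\,\mathrm d\omega(u)$ over $\nu\in\mathfrak N$ equals the supremum over empirical $\nu$, and both equal $\min_h\sup_x\Phi_x(h)$.*

*Proof.* Tonelli's theorem gives $\int A_\nu(f,u)\,\mathrm d\omega(u)\le\int\Phi_x(h)\,\mathrm d\nu(x)\le\sup_x\Phi_x(h)$. Let $W$ be the supremum over empirical measures, which we may assume to be finite. It remains to find a curve with $\sup_x\Phi_x(h)\le W$.

Fix $x_1,\dots,x_N$ and $\delta>0$. If $w'$ is a probability vector with positive rational entries, then $\nu=\sum_iw_i'\delta_{x_i}$ is empirical. The continuous curve $h'_u=(C_\nu+u)^{-1}\sum_iw'_if(x_i)k_{x_i}$ attains $A_\nu(f,u)$ for every $u$, so

$$\sum_iw_i'\Phi_{x_i}(h')\le W.\tag{5}$$

Let $\Gamma$ be the set of all $v\in\mathbb R^N$ such that some curve $h$ satisfies $\Phi_{x_i}(h)\le v_i$ for all $i$. This set is non-empty, convex and closed under increasing coordinates.

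Suppose $(W+\delta,\dots,W+\delta)\notin\Gamma$. Separation yields a probability vector $w$ with $\langle w,v\rangle\ge W+\delta$ on $\Gamma$. For any $\varepsilon>0$ there is a $w'$ as above with $w\le(1+\varepsilon)w'$. Then (5) gives $W+\delta\le(1+\varepsilon)W$, which is false for small $\varepsilon$.

Hence the sets $\{h:\Phi_x(h)\le W+\delta\}$, with $x\in X$ and $\delta>0$, have the finite intersection property. In the Hilbert space $L_2(u\,\mathrm d\omega(u);H)$ they are convex, bounded and, by Fatou's lemma, closed. So they are weakly compact and have a common point. □

For a Dirac measure the lemma reads

$$\sup_{\nu\in\mathfrak N}A_\nu(f,u)=\min_{h\in H}\big\{\|f-h\|_\infty^2+u\|h\|_H^2\big\}.\tag{6}$$

*Proof of Theorem 3.1.* Clearly (iii) implies (ii), and (ii) implies (i) by (1) and (2). If (iii) fails, choose $\nu_j$ with $\|f\|^2_{\beta,\nu_j}\ge4^j$ and put $\nu=\sum_{j\ge1}2^{-j}\nu_j$. By (1) we have $\|f\|^2_{\beta,\nu}\ge2^j$ for every $j$, so (i) fails.

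For an empirical $\nu$ the integral operator acts as $\mathbf K/n$, whence $\|f\|^2_{\beta,\nu}=n^{\beta-1}\mathbf f^\top\mathbf K^{-\beta}\mathbf f$. Now (3) follows from Lemma 5.1. □

### Upper Rates

Let $\mathcal N(\lambda):=\sup_{\nu\in\mathfrak N}\sum_i\mu_i/(\mu_i+\lambda)$. Under Assumption 3.2, comparison with an integral gives $\mathcal N(\lambda)\le C_p\lambda^{-p}$ with $C_p:=C^p/(1-p)$. We use paddings that satisfy, for some $\eta>0$,

$$h(x)^2\le\eta\,n\big(\lambda\|h\|_H^2+\|h\|_\zeta^2\big)\qquad\text{for all }h\in H,\ x\in X.\tag{7}$$

Equivalently, $\langle k_x,(n\lambda+nC_\zeta)^{-1}k_x\rangle_H\le\eta$ for all $x$. This condition makes the leave-one-out method of Zhang [25] and Mourtada and Rosasco [13] applicable. Stabilizing ridge regression by a zero label is an idea familiar from Vovk [23].

**5.2 Theorem (Oracle Inequality)**
*Let $f\in L_2(\nu)$, $P\in\mathfrak P_{f,\sigma}(\{\nu\})$ and*

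$$\mathcal E:=\inf_{h\in H}\big\{\|f-h\|_\nu^2+\lambda\|h\|_H^2+\|h\|_\zeta^2\big\}.$$

*If (7) holds, then*

$$\mathbb E\big(\|f_{D,\lambda,\zeta}-f\|_\nu^2+\lambda\|f_{D,\lambda,\zeta}\|_H^2\big)\le\big(1+(1+\eta)^2\big)\mathcal E+(2+\eta)\frac{\sigma^2\mathcal N(\lambda)}n.$$

*Proof.* Put $\Sigma=\sum_{i=1}^nk_{x_i}\otimes k_{x_i}$ and $V=n\lambda+nC_\zeta+\Sigma$. Then $f_{D,\lambda,\zeta}=g+\xi$, where

$$g=V^{-1}\sum_{i=1}^nf(x_i)k_{x_i},\qquad\xi=V^{-1}\sum_{i=1}^n(y_i-f(x_i))k_{x_i}.$$

Given the inputs, $\xi$ is centered, so the mixed terms vanish in expectation. Since $g$ minimizes the noise-free objective,

$$\lambda\,\mathbb E\|g\|_H^2\le\mathcal E.\tag{8}$$

This step does not use (7).

Let $x_0\sim\nu$ be an independent input. Define $\Sigma_+$, $V_+$ and $g_+$ by including $i=0$ in the sums and keeping $n\lambda+nC_\zeta$ unchanged. Put $\ell=\langle k_{x_0},V^{-1}k_{x_0}\rangle_H\le\eta$. From $V(g_+-g)=(f-g_+)(x_0)\,k_{x_0}$ we get $(f-g)(x_0)=(1+\ell)(f-g_+)(x_0)$. Exchangeability and the minimizing property of $g_+$ yield

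$$\mathbb E\|f-g\|_\nu^2\le\frac{(1+\eta)^2}{n+1}\,\mathbb E\sum_{i=0}^n(f-g_+)(x_i)^2\le(1+\eta)^2\mathcal E.$$

The conditional covariance of $\xi$ is at most $\sigma^2V^{-1}\Sigma V^{-1}\le\sigma^2V^{-1}$. Since $\ell=(1+\ell)\langle k_{x_0},V_+^{-1}k_{x_0}\rangle_H$, exchangeability gives

$$\mathbb E\|\xi\|_\nu^2\le\sigma^2\,\mathbb E\ell\le\frac{(1+\eta)\sigma^2}{n+1}\,\mathbb E\operatorname{tr}(V_+^{-1}\Sigma_+)\le(1+\eta)\frac{\sigma^2\mathcal N(\lambda)}n.$$

Here we used $\operatorname{tr}(V_+^{-1}\Sigma_+)\le\mathcal N\big(\frac{n\lambda}{n+1}\big)\le\frac{n+1}n\mathcal N(\lambda)$. Finally,

$$n\lambda\,\mathbb E\|\xi\|_H^2\le\mathbb E\langle\xi,V\xi\rangle_H\le\sigma^2\,\mathbb E\operatorname{tr}(V^{-1}\Sigma)\le\sigma^2\mathcal N(\lambda).$$

Adding the four bounds finishes the proof. □

We construct the padding with the determinant argument known from Gaussian process bandits [17].

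**5.3 Lemma (Padding)**
*Under Assumption 3.2, for all $n\geq1$ and $\lambda>0$ there are $m\le c(n\lambda)^{-p/(1-p)}$ points $z_j\in X$ such that $\zeta=\frac1n\sum_{j=1}^m\delta_{z_j}$ satisfies (7) with $\eta=1$.*

*Proof.* Start with $m=0$ and write $V_m=n\lambda+\sum_{j\le m}k_{z_j}\otimes k_{z_j}$. As long as some $z$ has $\langle k_z,V_m^{-1}k_z\rangle_H>1$, append it. Each step at least doubles $\det(V_m/(n\lambda))$. After $m\ge1$ steps, let $\mu_i$ be the eigenvalues for the empirical measure of $z_1,\dots,z_m$. Then

$$m\log2\le\sum_i\log\Big(1+\frac{m\mu_i}{n\lambda}\Big)=\int_{n\lambda/m}^\infty\sum_i\frac{\mu_i}{\mu_i+u}\,\frac{\mathrm du}u\le\frac{C_p}p\Big(\frac m{n\lambda}\Big)^p.$$

Since $p<1$, the procedure stops within the asserted number of steps, and then (7) holds. □

**5.4 Lemma (Rates and Their Converse)**
*Let Assumption 3.2 hold, $0<\beta<1$ and $\lambda_n=n^{-1/(\beta+p)}$. Let $\zeta_n$ be measures with $\zeta_n(X)\le c_0$, and let $\mathfrak M\subseteq\mathfrak N$ be closed under all the maps $\nu\mapsto(\nu+\zeta_n)/(1+\zeta_n(X))$. Suppose that $\|f\|_\nu^2\le F$ for all $\nu\in\mathfrak M$ and $\|f\|^2_{\zeta_n}\le F\lambda_n^\beta$ for all $n$. Put $\bar A(u):=\sup_{\nu\in\mathfrak M}A_\nu(f,u)$.*

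*(i) Assume that $(\lambda_n,\zeta_n)$ satisfies (7) with $\eta$ independent of $n$, and that $\bar A(u)\le Lu^\beta$ for all $u>0$. Then, for $0\le\gamma<\beta$ and $P\in\mathfrak P_{f,\sigma}(\mathfrak M)$,*

$$\mathbb E\|f_{D,\lambda_n,\zeta_n}-f\|^2_{\gamma,P_X}\le c(L+F+\sigma^2)\lambda_n^{\beta-\gamma}.$$

*(ii) Assume that $\mathbb E\|f_{D,\lambda_n,\zeta_n}-f\|^2_{P_X}\le K\lambda_n^\beta$ for all $n$ and all $P\in\mathfrak P_{f,0}(\mathfrak M)$. Then $\bar A(u)\le c(K+F)u^\beta$ for all $u>0$.*

*Proof.* Let $\nu\in\mathfrak M$ and $c_1:=2(1+c_0)$. From $\|h\|^2_{\zeta_n}\le2\|f-h\|^2_{\zeta_n}+2\|f\|^2_{\zeta_n}$ and (1) we obtain

$$\mathcal E\le2A_{\nu+\zeta_n}(f,\lambda_n)+2F\lambda_n^\beta\le c_1\bar A(\lambda_n)+2F\lambda_n^\beta.\tag{9}$$

(i) Let $h\in H$. For $u\ge\lambda_n$ we use $A_\nu(h-f,u)\le\|h-f\|_\nu^2$, and for $u<\lambda_n$ we use $A_\nu(h-f,u)\le2u\|h\|_H^2+2Lu^\beta$. Integration against $\omega_\gamma$ gives

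$$\|h-f\|^2_{\gamma,\nu}\le c\lambda_n^{-\gamma}\big(\|h-f\|_\nu^2+\lambda_n\|h\|_H^2+L\lambda_n^\beta\big).$$

For $\gamma=0$ this inequality is trivial. Now apply Theorem 5.2, (9) and $\mathcal N(\lambda_n)/n\le C_p\lambda_n^\beta$.

(ii) Insert the noise-free estimator into the definition of $A_\nu(f,u)$ and take expectations. By (8) and (9), for $u\le\lambda_n$,

$$\bar A(u)\le(K+2F)\lambda_n^\beta+c_1\frac u{\lambda_n}\bar A(\lambda_n).$$

Put $b(u)=u^{-\beta}\bar A(u)$ and fix $\varepsilon\in(0,1)$ with $c_1\varepsilon^{1-\beta}\le1/2$. For $u\le\varepsilon$ take the largest $n$ with $\lambda_n\ge u/\varepsilon$. Then $\lambda_n\le2^{1/(\beta+p)}u/\varepsilon$, and hence

$$b(u)\le c(K+F)+\tfrac12b(\lambda_n).$$

For $u>\varepsilon$ we have $b(u)\le F\varepsilon^{-\beta}$. Since $\sup_{u\ge u_0}b(u)\le Fu_0^{-\beta}$ is finite, these two estimates bound it by $c(K+F)$, independently of $u_0>0$. □

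*Proof of Theorem 3.3.* Take $\zeta_n$ from Lemma 5.3. Since $n\lambda_n=\lambda_n^{1-\beta-p}\ge\lambda_n^{1-p}$, we have $m_n\le c\lambda_n^{-p}$ and thus $\zeta_n(X)\le c\lambda_n^\beta$. So Lemma 5.4 applies with $\mathfrak M=\mathfrak N$ and $F=c\|f\|_\infty^2$. By (6), statement (i) means $\bar A(u)\le Lu^\beta$, and the equivalences follow. The last two assertions follow from (2), (6) and $\bar A(u)\le\|f\|_\infty^2$. □

### Besov RKHSs

Put $\vartheta:=2r-d>0$ and write $|\cdot|$ for Lebesgue measure. We use two classical tools.

**Wavelets.** Let $(\psi_I)$ be a sufficiently smooth inhomogeneous Daubechies basis of $L_2(\mathbb R^d)$. Each index $I$ has a level $j_I\ge0$ and a dyadic cube $Q_I$ of side $2^{-j_I}$, and each cube carries at most $2^d$ indices. Both $Q_I$ and $\operatorname{supp}\psi_I$ lie in the ball $B_I$ of radius $R2^{-j_I}$ about the center of $Q_I$, where $R$ is fixed. Moreover, $|\psi_I|\le c2^{dj_I/2}$. Let

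$$S_tg:=\Big(\sum_I2^{(2t+d)j_I}\langle g,\psi_I\rangle^2\,1_{Q_I}\Big)^{1/2}.$$

By [20, Theorem 1.64], for $0\le t\le r$ and $1<q<\infty$,

$$\|g\|_{H^t_q(\mathbb R^d)}\asymp\|S_tg\|_{L_q},\qquad\text{in particular}\qquad\|g\|^2_{H^t_2(\mathbb R^d)}\asymp\sum_I4^{tj_I}\langle g,\psi_I\rangle^2.\tag{10}$$

Finite wavelet sums are dense in $H^t_q(\mathbb R^d)$, and every $g\in L_2(\mathbb R^d)$ with $S_tg\in L_q$ belongs to $H^t_q(\mathbb R^d)$.

**Extension.** The reflection construction in [1, Theorems 5.19 and 5.22], together with interpolation, gives a linear extension operator $E$ that is bounded from $H^t_2(X)$ to $H^t_2(\mathbb R^d)$ for $0\le t\le r$. It is a finite sum of maps $g\mapsto\phi\cdot(g\circ\Psi)$, where $\phi$ is bounded and vanishes outside a bounded open set, which $\Psi$ maps into $X$ in a bi-Lipschitz way. By the Cauchy–Schwarz inequality and a change of variables, for every $1\le a\le\infty$ and $0\le\rho\in L_a(\mathbb R^d)$ there is a $\tilde\rho\ge0$ with

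$$\|\tilde\rho\|_{L_a(\mu)}\le c\|\rho\|_{L_a},\qquad\int(Eg)^2\rho\,\mathrm dx\le\int g^2\tilde\rho\,\mathrm d\mu\quad\text{for all measurable }g.\tag{11}$$

Part (iii) of the next lemma is in essence known from nonlinear approximation in the supremum norm [2, 4].

**5.5 Lemma (Upper Bounds)**

*(i) If $a>1$ and $\nu\in\mathfrak N_a$, then $\|f\|_{\beta,\nu}\le c\|f\|_{H^s_{q_a}(X)}$.*

*(ii) If $q_1<q<\infty$ and $\nu\in\mathfrak N$, then $\|f\|_{\beta,\nu}\le c\|f\|_{H^s_q(X)}$.*

*(iii) If $\nu\in\mathfrak N$ and $u>0$, then $A_\nu(f,u)\le cu^\beta\|f\|^2_{H^s_{q_1}(X)}$.*

*Proof.* It suffices to treat restrictions of finite sums $g=\sum_Ig_I\psi_I$, with norms on $\mathbb R^d$ on the right-hand sides. Indeed, approximate an extension of $f$ by such sums. In (i) a subsequence converges almost everywhere, and in (ii) and (iii) the convergence is uniform. In (i) and (ii) the sequence is also Cauchy in $[H]^\beta_\nu$. So the bounds pass to the limit.

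We sort the wavelets by the numbers

$$u_I:=\nu(3B_I)\,2^{-\vartheta j_I}\le1,$$

where $3B_I$ is the concentric ball with three times the radius. For $l\ge0$ let $\mathcal I_l:=\{I:4^{-l-1}<u_I\le4^{-l}\}$, which is a finite set, and let $g^{(l)}:=\sum_{I\in\mathcal I_l}g_I\psi_I$. Then $g=\sum_lg^{(l)}$ holds $\nu$-almost everywhere.

If $B_I$ meets $B_J$ and $j_I>j_J$, then $3B_I\subseteq3B_J$, and so $u_I\le2^{-\vartheta(j_I-j_J)}u_J$. For $I,J\in\mathcal I_l$ this forces $j_I-j_J<2/\vartheta$. Therefore the balls $B_I$, $I\in\mathcal I_l$, have bounded overlap, uniformly in $l$ and $\nu$. With

$$\tau_l^2:=\sum_{I\in\mathcal I_l}g_I^2\,4^{rj_I}u_I^{1-\beta},$$

the bounded overlap and (10) give

$$\|g^{(l)}\|_\nu^2\le c\sum_{I\in\mathcal I_l}g_I^2\,2^{dj_I}\nu(3B_I)\le c4^{-l\beta}\tau_l^2,\qquad\|g^{(l)}\|_H^2\le c4^{l(1-\beta)}\tau_l^2.$$

Consequently, for $i\in\mathbb Z$,

$$2^{i\beta}A_\nu(g,4^{-i})^{1/2}\le c\sum_l\min\{2^{(i-l)\beta},2^{(l-i)(1-\beta)}\}\,\tau_l.$$

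Young's convolution inequality, (2) and the monotonicity of $A_\nu(g,\cdot)$ now yield

$$\|g\|^2_{\beta,\nu}\le c\sum_l\tau_l^2,\qquad\sup_{u>0}u^{-\beta}A_\nu(g,u)\le c\sup_l\tau_l^2.\tag{12}$$

Put $b_I:=2^{(2s+d)j_I}g_I^2$, so that $(S_sg)^2=\sum_Ib_I1_{Q_I}$. Since $s=\beta r$,

$$\tau_l^2=\sum_{I\in\mathcal I_l}b_I\,|Q_I|^\beta\,\nu(3B_I)^{1-\beta}.\tag{13}$$

Let $M\nu(x):=\sup_{I:\,x\in Q_I}\nu(3B_I)/|Q_I|$. Whenever $2/q+(1-\beta)/a=1$ with $0<a\le\infty$, we get from (12), (13) and Hölder's inequality

$$\|g\|^2_{\beta,\nu}\le c\int(S_sg)^2(M\nu)^{1-\beta}\,\mathrm dx\le c\|S_sg\|_{L_q}^2\,\|M\nu\|_{L_a}^{1-\beta}.$$

The function $M\nu$ vanishes outside a fixed bounded set and is dominated by a multiple of the Hardy–Littlewood maximal function of $\nu$. For $a>1$ the maximal theorem gives (i). If $q>q_1$, then the corresponding $a$ is less than $1$. In this case the weak type $(1,1)$ inequality gives $\|M\nu\|_{L_a}\le c$ for every $\nu\in\mathfrak N$, which proves (ii).

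For (iii), recall that $q_1=2/\beta$ and note that $\sum_Ib_I^{1/\beta}|Q_I|\le\int(S_sg)^{2/\beta}\,\mathrm dx$. Hölder's inequality in (13) thus gives

$$\tau_l^2\le\|S_sg\|^2_{L_{q_1}}\Big(\sum_{I\in\mathcal I_l}\nu(3B_I)\Big)^{1-\beta}.$$

It remains to bound the last sum. Go through $\mathcal I_l$ from the finest level to the coarsest, and select $I$ if $3B_I$ is disjoint from the enlarged balls selected before. For every $J\in\mathcal I_l$ there is then a selected $I$ such that $j_I\ge j_J$ and $3B_I$ meets $3B_J$. From $u_J\le4u_I$ we get

$$\nu(3B_J)\le4\cdot2^{-\vartheta(j_I-j_J)}\nu(3B_I).$$

For each selected $I$ there are at most $c$ such $J$ on each level. Hence $\sum_{J\in\mathcal I_l}\nu(3B_J)\le c\sum_{I\text{ selected}}\nu(3B_I)\le c$, and (12) gives (iii). □

For the converse we build a marginal from the function itself. The choice of weights in part (ii) below follows the usual factorization of square functions, compare [9].

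**5.6 Lemma (Lower Bounds)**
*Let $1\le a\le\infty$ and $f\in L_2(\mu)$, and put $f_I:=\langle Ef,\psi_I\rangle$.*

*(i) For every finite family of weights $w_I\ge0$ with $\|\max_Iw_I1_{Q_I}\|_{L_a}\le1$ there is a $\nu\in\mathfrak N_a$ such that, for all $u>0$,*

$$A_\nu(f,u)\ge c\sum_I\min\{w_I,u4^{rj_I}\}f_I^2.$$

*(ii) We have $\|f\|_{H^s_{q_a}(X)}\le c\sup_{\nu\in\mathfrak N_a}\|f\|_{\beta,\nu}$.*

*Proof.* (i) Let $\rho:=\max_Iw_I1_{B_I}$ and $v>0$. The set $\{\rho>v\}$ is covered by fixed dilates of the maximal cubes among the $Q_I$ with $w_I>v$. So its measure is at most $c\,|\{\max_Iw_I1_{Q_I}>v\}|$, and $\|\rho\|_{L_a}\le c$.

For $g\in L_2(\mathbb R^d)$, Bessel's inequality gives $\sum_{w_I>v}\langle g,\psi_I\rangle^2\le\int_{\{\rho>v\}}g^2\,\mathrm dx$. Integrating over $v$, we obtain

$$\sum_Iw_I\langle g,\psi_I\rangle^2\le\int g^2\rho\,\mathrm dx.$$

Take $\tilde\rho$ from (11) and divide it by a constant so that its $L_a(\mu)$-norm is at most $1$. Then add a constant in $[0,1]$ to make it a probability density. Since $G\ge2$, this defines a $\nu\in\mathfrak N_a$. For $h\in H$ and $h_I:=\langle Eh,\psi_I\rangle$, (10) and (11) give

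$$\|f-h\|_\nu^2+u\|h\|_H^2\ge c\sum_I\big(w_I(f_I-h_I)^2+u4^{rj_I}h_I^2\big).$$

Each summand is at least $\frac12\min\{w_I,u4^{rj_I}\}f_I^2$.

(ii) Write $q=q_a$ and $b_I=2^{(2s+d)j_I}f_I^2$. Integrating (i) against $\omega_\beta$ yields

$$\|f\|^2_{\beta,\nu}\ge c\sum_Iw_I^{1-\beta}\,b_I\,|Q_I|.\tag{14}$$

Take distinct indices $I_1,\dots,I_N$, ordered by non-decreasing level. Put

$$Z_i:=\sum_{l\le i}b_{I_l}1_{Q_{I_l}},\qquad T:=\|Z_N^{1/2}\|_{L_q},$$

and assume $T>0$. The function $Z_i$ is constant on $Q_{I_i}$. Let $w_{I_i}$ be the value of $(Z_i^{1/2}/T)^{q/a}$ there, and let $w_{I_i}=1$ if $a=\infty$. Since $Z_i\le Z_N$, these weights satisfy the hypothesis of (i). Because $q(1-\beta)/a=q-2\geq0$, the sum in (14) equals

$$T^{2-q}\int\sum_{i=1}^NZ_i^{q/2-1}(Z_i-Z_{i-1})\,\mathrm dx\ \ge\ \frac2q\,T^{2-q}\int Z_N^{q/2}\,\mathrm dx=\frac2q\,T^2.$$

Taking the supremum over all finite index sets bounds $\|S_sEf\|_{L_q}$, and (10) finishes the proof. □

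The next lemma explains the endpoint. If oscillations are placed at ever finer scales on the support of a nearly extremal measure, their universal norms add up in $\ell_2$, whereas their $H^s_{q_1}$-norms add up in $\ell_{q_1}$.

**5.7 Lemma (Endpoint)**
*There is a $c_*>0$ such that for every integer $m\ge0$ some finite wavelet sum $f$ satisfies*

$$\|S_sf\|_{L_{q_1}}^{q_1}\le2m\qquad\text{and}\qquad\|f\|^2_{\beta,\mathrm{un}}\ge c_*m.$$

*Proof.* Write $q=q_1$. We use induction, starting from $f=0$. Let $f$ be a finite wavelet sum and let $\nu=\frac1N\sum_{i=1}^N\delta_{x_i}$ be empirical. For large $l$ choose indices $I_1,\dots,I_N$ of level $l$ whose balls $B_{I_i}\subseteq X$ are pairwise disjoint and shrink to $x_i$ as $l\to\infty$. Let $\nu_l$ be the uniform distribution on their union, and put

$$u_l:=\frac{2^{-\vartheta l}}N,\qquad g_l:=u_l^{\beta/2}\,2^{-dl/2}\sum_{i=1}^N\psi_{I_i}.$$

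Then $\|g_l\|_\infty\to0$. Since $sq=2r$ and $\beta q=2$, we have $\|S_sg_l\|^q_{L_q}=u_l4^{rl}N2^{-dl}=1$. The function $S_sf$ is bounded, and the measure of the support of $S_sg_l$ tends to zero. Hence

$$\limsup_{l\to\infty}\|S_s(f+g_l)\|_{L_q}^q\le\|S_sf\|^q_{L_q}+1.\tag{15}$$

We now estimate the integral (2) for $f+g_l$ and $\nu_l$ on two disjoint ranges.

First let $u_l\le u\le2u_l$. The Lebesgue density of $\nu_l$ on its support is a fixed multiple of $2^{dl}/N=u_l4^{rl}$. For $h\in H$, Bessel's inequality and (10) therefore give

$$\|g_l-h\|^2_{\nu_l}+u\|h\|_H^2\ge c\,\frac{2^{dl}}N\sum_{i=1}^N\big(\langle g_l-h,\psi_{I_i}\rangle^2+\langle h,\psi_{I_i}\rangle^2\big)\ge cu_l^\beta.$$

On the other hand, $A_{\nu_l}(f,u)\le2u_l\|f\|_H^2=o(u_l^\beta)$. By the triangle inequality for $A_{\nu_l}^{1/2}$, the range $[u_l,2u_l]$ contributes at least $2c_*$ for large $l$, where $c_*>0$ is independent of $f$ and $\nu$.

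Next fix $u>0$. The minimizers $h_l$ in the definition of $A_{\nu_l}(f+g_l,u)$ are bounded in $H$. They are thus uniformly bounded and equicontinuous, since $H$ embeds into a Hölder space. It follows that $\|f+g_l-h_l\|^2_{\nu_l}-\|f-h_l\|_\nu^2\to0$, and so $\liminf_lA_{\nu_l}(f+g_l,u)\ge A_\nu(f,u)$.

Applying Fatou's lemma on the range $(2u_l,\infty)$ and adding the two contributions, we obtain

$$\liminf_{l\to\infty}\|f+g_l\|^2_{\beta,\nu_l}\ge\|f\|^2_{\beta,\nu}+2c_*.\tag{16}$$

By (3) we can choose $\nu$ with $\|f\|^2_{\beta,\nu}\ge\|f\|^2_{\beta,\mathrm{un}}-c_*/2$. For large $l$, (15) and (16) show that $f+g_l$ completes the induction step. □

*Proof of Theorem 4.2.* (i) The set $\mathfrak N_a$ contains $\mu$ and is closed under countable convex combinations. As in the proof of Theorem 3.1, membership in all $[H]^\beta_\nu$, $\nu\in\mathfrak N_a$, therefore implies a uniform bound on the norms. Now apply Lemmas 5.5(i) and 5.6(ii).

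(ii) By (2) and (6), every $f\in[H]^\beta_{\mathrm{un}}$ is a uniform limit of elements of $H$, and hence continuous. The two inclusions and their continuity follow from Lemmas 5.5(ii) and 5.6(ii), since the spaces $H^s_q(X)$ decrease as $q$ grows.

For $q>q_1$ choose $q'\in(q_1,q)$. Then $[H]^\beta_{\mathrm{un}}$ contains $H^s_{q'}(X)$, which is not contained in $H^s_q(X)$.

Finally, suppose that $H^s_{q_1}(X)\subseteq[H]^\beta_{\mathrm{un}}$. The seminorms $f\mapsto(\int_\varepsilon^\infty A_\nu(f,u)\,\mathrm d\omega_\beta(u))^{1/2}$, with $\varepsilon>0$ and $\nu\in\mathfrak N$, are continuous on $H^s_{q_1}(X)$. The uniform boundedness principle then gives $\|f\|_{\beta,\mathrm{un}}\le c\|f\|_{H^s_{q_1}(X)}$. As $q_1>2$, this contradicts Lemma 5.7. So the inclusion fails for $q=q_1$, and hence for all smaller $q$. □

*Proof of Theorem 4.3.* Let $h\in H$ and $j\ge0$. Split the wavelet series of $Eh$ into the part $h_{\le j}$ with levels up to $j$ and the remainder $h_{>j}$. The Cauchy–Schwarz inequality and (10) give

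$$h_{\le j}(x)^2\le c2^{dj}\|h\|_\mu^2,\qquad h_{>j}(x)^2\le c2^{-\vartheta j}\|h\|_H^2.\tag{17}$$

We first verify Assumption 3.2, which in this setting goes back to [2]. The subspace $\{h\in H:h_{\le j}=0\}$ has codimension at most $m=\lceil c2^{dj}\rceil$. By (17), the orthogonal projection $\Pi$ onto it satisfies $\|\Pi k_x\|_H^2\le c2^{-\vartheta j}$. For every $\nu\in\mathfrak N$ we thus have

$$m\mu_{2m}\le\sum_{i>m}\mu_i\le\operatorname{tr}(\Pi C_\nu\Pi)\le c2^{-\vartheta j}.$$

Hence $\mu_i\le Ci^{-2r/d}$.

Next, (4) reads $\lambda_n=n^{-1/(\beta+p)}$ and $\zeta_n=\lambda_n^\beta\mu$. Choose $j$ with $4^{-rj}\asymp\lambda_n$, so that $2^{dj}\asymp n\lambda_n^\beta$. Then (17) gives (7) with $\eta$ independent of $n$.

The set $\mathfrak N_a$ is convex and contains $\mu$. By Lemma 5.5 and (2), and by the Sobolev embedding if $a=1$, Lemma 5.4(i) applies with $L,F\le c\|f\|^2_{H^s_{q_a}(X)}$. This is the first assertion.

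If $\nu\ge\varepsilon\mu$ on $U$, then

$$\inf_{h\in H^r_2(U)}\big\{\|g-h\|^2_{L_2(U)}+u\|h\|^2_{H^r_2(U)}\big\}\le cA_\nu(g,u).$$

Since $[L_2(U),H^r_2(U)]_{t/r,2}=H^t_2(U)$ for $t>0$, we get $\|g\|_{H^t_2(U)}\le c\|g\|_{t/r,\nu}$. For $t=0$ this inequality is immediate. □

*Proof of Theorem 4.4.* (i) Choose $j$ with $2^{(2s+d)j}\asymp n$. For large $n$, the number of indices $I$ of level $j$ with $B_I\subseteq X$ is of order $2^{dj}$. For a small fixed $\delta>0$, all sums $\delta n^{-1/2}\sum_I\pm\psi_I$ over these indices lie in the unit ball of $H^s_q(X)$, by (10). Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $c\delta^2$. Moreover, $[H]^{t/r}_\mu=H^t_2(X)$ and (10) give $\|g\|^2_{t/r,\mu}\ge c4^{tj}\sum_I\langle g,\psi_I\rangle^2$. Assouad's lemma [21, Theorem 2.12] yields the lower bound $c4^{tj}2^{dj}/n$, which has the asserted order.

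(ii) Suppose that the supremum is finite, either for (4) or for $\zeta_n=0$. Let $f=\psi_I$, where $B_I\subseteq X$ and $j_I=j$. By linearity of the estimator and (10), Lemma 5.4(ii) applies with

$$K=c\,4^{sj}2^{dj(1-2/q)},\qquad F=c\,2^{dj/a}.$$

Now use Lemma 5.6(i) with the single weight $w_I=2^{dj/a}$ and $u=w_I4^{-rj}$. It gives $u^{-\beta}\bar A(u)\ge c\,w_I^{1-\beta}4^{sj}$. Therefore

$$4^{sj}2^{dj(1-\beta)/a}\le c\big(4^{sj}2^{dj(1-2/q)}+2^{dj/a}\big).$$

But $q<q_a$ means $1-2/q<(1-\beta)/a$, and $2r>d$ implies $2s>d\beta/a$. So the inequality fails for large $j$. □
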